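\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\mdr}{\operatorname{mid}}
\newcommand{\Hel}{\operatorname{Hel}}

\begin{document}
\title{\textbf{On the Optimal Gaussian Approximation of the Normalized Inverse-Gaussian Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how closely the centered and scaled normalized inverse-Gaussian process can be coupled with a Brownian bridge when the concentration parameter $a$ is large. No continuous path comes uniformly closer to the process than half of its largest jump. We construct a Brownian bridge that attains this bound up to $o_p(a^{-1/2})$. For a continuous base measure, the optimal error is therefore $a^{-1/2}\{\log a-\frac32\log\log a-\log(2\sqrt\pi)+G_a\}$, where $G_a$ is asymptotically standard Gumbel. This turns the functional central limit theorem for the process into a strong approximation with the best constant, the best second-order term and a limit law for the error.
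\end{abstract}

\section{Introduction}

A nonparametric Bayesian analysis starts from a random probability measure. After the Dirichlet process of Ferguson (1973), one of the most tractable choices is the normalized inverse-Gaussian process of Lijoi, Mena and Pr\"unster (2005). Our subject is the fluctuation of this prior around its center.

It is convenient to define the prior through the subordinator $S$ for which $S(h)$ has density
\begin{equation}\label{dens}
f_h(s)=\frac{h}{\sqrt{2\pi s^3}}\exp\left\{-\frac{(s-h)^2}{2s}\right\},\qquad s>0 .
\end{equation}
It has no drift, its L\'evy measure is $\Pi(ds)=(2\pi s^3)^{-1/2}e^{-s/2}ds$, and $Ee^{S(h)/2}=e^h$. We write $Y(t)=S(t)-t$. Given $a>0$ and a distribution function $H$ on $\mathbb R$, the \emph{normalized inverse-Gaussian process} with parameters $a$ and $H$ has distribution function
\[
P_{H,a}(x)=S(aH(x))/S(a).
\]
Its Ferguson and Klass (1972) series is $\sum_ip_i\delta_{\theta_i}$. Here the $\theta_i$ are independent with distribution $H$, and $p_1>p_2>\cdots$ are the jumps of $S$ on $[0,a]$ divided by $S(a)$. Put
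\[
D_{H,a}=\sqrt a\,(P_{H,a}-H).
\]
A \emph{Brownian bridge with parameter $H$} is a process $B_H=B^\circ\circ H$, where $B^\circ$ is a standard Brownian bridge. The uniform norm is denoted by $\|\cdot\|$.

Al Labadi and Zarepour (2012, Theorem 1) established that $D_{H,a}$ converges weakly to $B_H$ as $a\to\infty$. We ask how small $\|D_{H,a}-B_H\|$ can be when the two processes live on one probability space. If $H$ is continuous there is an obvious obstruction, because $B_H$ is continuous and $D_{H,a}$ has a jump of size $\sqrt a\,p_1$. We prove that, up to $o_p(a^{-1/2})$, there is no other.

The main theorem is stated in Section 2, where it is also compared with earlier work. Section 3 derives the limiting distribution of the error and treats a two-parameter Poisson-Dirichlet process. Section 4 describes the two stages of the construction, and Section 5 contains some closing comments. The longer proofs are in the Appendix.

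\section{Optimal Gaussian Approximation of the Normalized Inverse-Gaussian Process}

Our starting point is an explicit coupling on an interval $[0,w]$. A \emph{cell} is $[0,w)$ or an interval obtained from it by repeated halving. For a cell $I$, let $I^+$ and $I^-$ be its left and right halves, and let $\Lambda_I$ be the symmetric tent function of height one over $I$. Let $x_I$ be the increment of $S$ over $I$ divided by the length $|I|$. Define $u_I$ and $Z_I$ by
\[
x_{I^\pm}=x_I(1\pm u_I),\qquad Z_I=\frac{|I|^{1/2}u_I}{\sqrt{x_I(1-u_I^2)}} .
\]
For $x>0$ put
\[
\cE(x)=\frac{(x-1)^2}{x},\qquad \phi(x)=2(1-x^{-1/2}),\qquad \psi(x)=x-1-\phi(x),
\]
and let $\cE_I=|I|\cE(x_I)$. The functions $\cE$ and $\psi$ are convex and nonnegative, and
\begin{equation}\label{ident}
\cE=\psi+\phi^2/4,\qquad \lim_{x\to1}\psi(x)/\cE(x)=3/4 .
\end{equation}
Finally, set
\[
W(t)=\frac tw\,Y(w)+\sum_I\tfrac12|I|^{1/2}Z_I\Lambda_I(t),\qquad
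d_I=\tfrac12\left(|I|x_Iu_I-|I|^{1/2}Z_I\right),
\]
and let $g_I$ be the increment of $W$ over $I$ divided by $|I|$. Then $g_{I^\pm}=g_I\pm|I|^{-1/2}Z_I$, and $Y-W=\sum_Id_I\Lambda_I$ at the endpoints of all cells.

\begin{lemma}\label{L1}
{\rm(i)} The $Z_I$ are independent standard normal variables, independent of $S(w)$. Hence $W(t)-tY(w)/w$ is a Brownian bridge on $[0,w]$, independent of $S(w)$. The $\cE_I$ of disjoint cells are independent $\chi^2_1$ variables, and $\cE_{I^+}+\cE_{I^-}=\cE_I+Z_I^2$.

{\rm(ii)} Let $\cP$ be a finite partition of a cell $J$ into cells, and let $\cT$ be the set of cells halved in producing it. On $I\in\cP$, the function $\sum_{I'\in\cT}d_{I'}\Lambda_{I'}$ has slope
\begin{equation}\label{slope}
(x_I-x_J)-(g_I-g_J)=\psi(x_I)-\nu_I,
\end{equation}
where $\nu_I\ge0$ and $\sum_\cP|I|\nu_I=\sum_\cP|I|\psi(x_I)$. In particular, with $\osc=\sup-\inf$,
\begin{equation}\label{key}
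\osc\Big(\sum_{I\in\cT}d_I\Lambda_I\Big)\le\sum_{I\in\cP}|I|\psi(x_I)\le\sum_{I\in\cP}\cE_I=\cE_J+\sum_{I\in\cT}Z_I^2 .
\end{equation}
\end{lemma}

Two successive modifications of the pair $(Y,W)$ lead to the main result.

\begin{theorem}\label{T1}
For each $a$ one can define $S$ and a standard Brownian bridge $B^\circ$ on a common probability space, with $B^\circ$ independent of $S(a)$, so that the following holds. With probability tending to one as $a\to\infty$, for all $H$,
\begin{equation}\label{upper}
\sqrt a\,\|D_{H,a}-B_H\|\le\frac{a\,p_1}{2}+\frac{2}{(\log a)^{1/20}} .
\end{equation}
If $H$ is continuous, then under every coupling, almost surely,
\begin{equation}\label{lower}
\sqrt a\,\|D_{H,a}-B_H\|\ge\frac{a\,p_1}{2}.
\end{equation}
\end{theorem}

\noindent\textbf{Remark 1.} Since $ap_1=O_p(\log a)$, Theorem \ref{T1} contains Theorem 1 of Al Labadi and Zarepour (2012). That theorem was extended to stick-breaking priors by Hu and Zhang (2022). Zhang, Feng and Hu (2024) extended it to homogeneous normalized random measures with independent increments, and gave Berry-Esseen bounds for fixed finite-dimensional distributions. These papers cover more priors than we do, but their functional limit theorems have no rate.

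\medskip
\noindent\textbf{Remark 2.} The closest result on rates is the theorem of Koml\'os, Major and Tusn\'ady (1975, 1976). Applied to the increments of $S$, it gives $\sqrt a\|D_{H,a}-B_H\|=O_p(\log a)$ with an unspecified constant. Strong approximations for the Bayesian bootstrap and the Dirichlet posterior are due to Lo (1987) and Ray and van der Vaart (2021). Bretagnolle and Massart (1989) obtained explicit constants for the empirical process. None of these results identifies the smallest attainable error.

\medskip
\noindent\textbf{Remark 3.} Coupling by successive halving is the idea of Koml\'os, Major and Tusn\'ady, and (\ref{key}) takes the place of their quantile inequalities. Part (i) of Lemma \ref{L1} is known: see Tweedie (1957) and Shuster (1968) for the $\chi^2$ laws, and equation (13) of Hoyle, Hughston and Macrina (2014) for the normality of $Z_I$. The proof of Theorem \ref{T1} also uses flows on Gaussian space, as in Cruzeiro (1983). It further relies on the principle that a sufficiently sparse contamination cannot be detected, as in Ingster (1997).

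\section{Limiting Distribution of the Approximation Error}

Theorem \ref{T1} reduces the study of the optimal error to that of the largest weight.

\begin{corollary}\label{C1}
Let $H$ be continuous, and put
\[
G_a=\sqrt a\,\|D_{H,a}-B_H\|-\log a+\tfrac32\log\log a+\log(2\sqrt\pi).
\]
For the coupling of Theorem \ref{T1}, $\Pr\{G_a\le x\}\to\exp(-e^{-x})$ for every real $x$. For any other family of couplings, $\limsup_{a\to\infty}\Pr\{G_a\le x\}\le\exp(-e^{-x})$.
\end{corollary}

\begin{proof}
Let $\Delta_a$ be the largest jump of $S$ on $[0,a]$. Then $\Pr\{\Delta_a\le2y\}=\exp\{-a\Pi(2y,\infty)\}$, and $\Pi(2y,\infty)\sim(2\sqrt\pi)^{-1}y^{-3/2}e^{-y}$ as $y\to\infty$. Thus $\Delta_a/2$, centered as in $G_a$, is asymptotically standard Gumbel. Moreover $ap_1=a\Delta_a/S(a)=\Delta_a+o_p(1)$. The two claims now follow from (\ref{upper}) and (\ref{lower}).
\end{proof}

The independence of $B^\circ$ and $S(a)$ lets us pass to a second prior.

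\medskip
\noindent\textbf{Example 1.} Consider the two-parameter Poisson-Dirichlet process with parameters $(1/2,\theta)$, whose weak limit as $\theta\to\infty$ was found by James (2008). Put $a=2\theta+1$. This process and $P_{H,a}$ both arise from the $1/2$-stable subordinator by a change of measure that depends only on the total mass (Pitman and Yor, 1997). The former is obtained from the latter by reweighting $a^2/S(a)$ to have the $\chi^2_a$ distribution, which does not affect the law of $B^\circ$. The variable $(a^2/S(a)-a)/\sqrt a$ converges in total variation to $N(0,1)$ before reweighting and to $N(0,2)$ afterwards, so the two families of measures are contiguous. Hence (\ref{upper}), with probability tending to one, and (\ref{lower}) hold for this process too, with $p_1$ its largest weight.

\section{Approximation of the Inverse-Gaussian Process on a Block}

We cut $[0,a]$ into $N=\lfloor a^{1/4}\rfloor$ blocks of length $w=a/N$ and work on $[0,w]$. On a block, it suffices that the marginal laws be nearly correct. We measure this by $\Hel(\mu,\mu')$, the $L^2$ distance between the square roots of the densities of two finite measures.

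Put $L=\log a$ and $\epsilon=L^{-1/20}$. Fix a small absolute constant $\delta>0$, and then $\eta>0$ much smaller than $\delta$. The letter $C$ denotes constants that depend on neither, whereas $c>0$ and the exponents in $L^{O(1)}$ may depend on both. All statements are for large $a$. Let
\[
m=\lfloor\eta L/\log2\rfloor,\qquad q=\lfloor L^{1/3}\rfloor,\qquad h_k=2^{km}h_0,
\]
where $h_0$ is the cell length in $[L^{3/4},2L^{3/4})$. By Chernoff's inequality, we may take $\eta$ so small that
\begin{equation}\label{chi}
a^{10\eta}\Pr\{\chi^2_{20m}\ge x\}\le a^{\delta/4}e^{-x/2},\qquad 0\le x\le4L .
\end{equation}

Cells of length $h_0$ are \emph{mesh cells}, and their endpoints are \emph{mesh points}. A \emph{polygon} is a function $\sum_{|I|>h_0}\frac12|I|^{1/2}z_I\Lambda_I$, and the $z_I$ are its \emph{coordinates}. The coordinates of a continuous path are defined in the same way, so those of $W$ are the $Z_I$. The event
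\[
\Omega_0=\{\cE_I\le9L\text{ whenever }|I|\ge h_0\}
\]
has probability at least $1-a^{-3}$. On it, $Z_I^2\le18L$ for $|I|>h_0$, and $x_I+1/x_I\le11L^{1/4}$ for $|I|\ge h_0$.

For a set $A$ of mesh points, let $\cT(A)$ consist of the cells of length at most $h_2$ that have a point of $A$ in their interior. Halving them produces a partition $\cP(A)$ of their union. Put
\[
\Psi(A)=\sum_{I\in\cP(A)}|I|\psi(x_I),\qquad
\cE(A)=\sum_{I\in\cP(A)}\cE_I=\sum_{J\in\cT(A),\,|J|=h_2}\cE_J+\sum_{I\in\cT(A)}Z_I^2 .
\]
Both increase with $A$, by convexity, and $\Psi(A)\le\cE(A)$. A pair of mesh points $(s,t)$ is \emph{critical} if $|s-t|\le h_2$ and $\Psi(\{s,t\})\ge(2-3\delta)L$.

The first stage keeps the error below a fixed fraction of $L$ away from the critical pairs.

\begin{proposition}\label{P1}
There is a process $B$ on $[0,w]$ such that $B-W$ is a polygon and the laws $\lambda'$ of $B$ and $\lambda$ of $W$ satisfy $\lambda'\ll\lambda$ and $\Hel^2(\lambda',\lambda)=o(1/N)$. On $\Omega_0$ it has the following properties.

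{\rm(i)} The coordinates of $B-W$ are bounded by $a^{-c}$.

{\rm(ii)} Suppose that $|Y(t_0)-B(t_0)|>(1-\delta)L+1$ at a mesh point $t_0$. Then $\cE(\{t_0\})>0.003L$. Moreover, there are mesh points $s,t$ within $h_2$ of $t_0$ such that either $(s,t)$ is critical, or $\Psi(\{s,t\})\ge0.9L$ and $t_0$ is within $h_2$ of $0$ or $w$.
\end{proposition}

The second stage gives new partners to the paths that have a critical pair. Let $\mu$ be the law of $S$ on $[0,w]$. For a path $S$ with largest jump $\Delta$, put
\[
r(S)=\max\{L-2\log L,\ (\Delta+\epsilon)/2\}.
\]

\begin{proposition}\label{P2}
There are processes $\hat S$ and $\hat B$ on $[0,w]$ whose laws have squared Hellinger distance $o(1/N)$ from $\mu$ and $\lambda$, respectively, such that $\hat B(w)=\hat S(w)-w$ and
\[
\Pr\Big\{\sup_{t\le w}|\hat S(t)-t-\hat B(t)|>r(\hat S)+\epsilon\Big\}=o(1/N).
\]
\end{proposition}

\section{Concluding Remarks}

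Theorem \ref{T1} is a statement in probability, with one coupling for each $a$. We do not control the error on the exceptional event, so we make no claim about the best constant in a Wasserstein distance. We have not tried to optimize the exponent $1/20$.

The proof depends on Lemma \ref{L1}, which is particular to the inverse-Gaussian family. We leave open whether half of the largest jump is also the optimal error for the Dirichlet process and for the other normalized generalized gamma processes.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Lemma \ref{L1}:} (i) Let $h=|I|$, and let $s_\pm=s(1\pm u)/2$ be the increments of $S$ over $I^\pm$. Since $\cE_I=s-2h+h^2/s$, we have $\cE_{I^+}+\cE_{I^-}=\cE_I+Z_I^2$. Also $ds_+ds_-=\frac s2\,ds\,du$ and $\partial Z_I/\partial u=hs^{-1/2}(1-u^2)^{-3/2}$. In the variables $(s,Z_I)$, the density $f_{h/2}(s_+)f_{h/2}(s_-)$ therefore becomes $f_h(s)$ times the standard normal density. Independence follows by induction on the generation of the cells. Integration of (\ref{dens}) gives $Ee^{-t\cE_I}=(1+2t)^{-1/2}$.

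(ii) For $-1<u<1$ we have $u/\sqrt{1-u}\ge u\ge2(\sqrt{1+u}-1)$. Dividing by $\sqrt{x_I(1+u)}$ and taking $u=\pm u_I$ gives
\[
g_{I^\pm}-g_I\ge\phi(x_{I^\pm})-\phi(x_I).
\]
Hence $\nu_I=\psi(x_J)+(g_I-g_J)-(\phi(x_I)-\phi(x_J))$ is nonnegative, and it satisfies (\ref{slope}). The function vanishes at both ends of $J$. It is thus a difference of two nondecreasing functions, each with total increase $\sum_\cP|I|\psi(x_I)$, and (\ref{key}) follows. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{P1}:} We first find a correction which recenters the error $Y-W$, scale by scale. We then realize the correction by a flow that nearly preserves the Gaussian measure.

If $\cE_{[0,w)}>9L$, take $B=W$. Otherwise regard $S(w)$ as a parameter, and identify polygons with their coordinate vectors. The Euclidean norm $|\cdot|$ of a polygon is the $L^2$ norm of its slope, and $|\cdot|_\infty$ is its largest absolute coordinate. Call a function of $Z=(Z_I)_{|I|>h_0}$ \emph{tame} if it is bounded by $L^{O(1)}$ and is $L^{O(1)}$-Lipschitz for $|\cdot|_\infty$, uniformly in $S(w)$.

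\medskip
\noindent\emph{Step 1: a tame version of $d_I$.} With $y_I=x_I^{-1/2}$ and $z=|I|^{-1/2}Z_I$, we have
\[
y_{I^\pm}=\Theta(y_I,\pm z),\qquad d_I=\tfrac12|I|^{1/2}Z_I\,\Gamma(y_I,z),
\]
where
\[
\Theta(y,z)=\frac{y}{\sqrt{1+u}},\qquad u=\frac{z}{\sqrt{y^2+z^2}},\qquad \Gamma(y,z)=\frac1{y^2\sqrt{y^2+z^2}}-1 .
\]
Here $\Theta(y,0)=y$, $\partial_y\Theta=(1-u/2)\sqrt{1+u}\in[0,1]$ and $\partial_z\Theta=-\frac12(1-u)^{3/2}$. So, if all coordinates are truncated to $[-L,L]$, summing a geometric series shows that $|I|^{1/2}(y_I-1)$ is tame. Further, $\Gamma(1,0)=0$, and $|\nabla\Gamma|\le CL^4$ for $y\ge1/L$. For the rest of this proof we compute $d_I$ from the truncated coordinates, with $\max(y_I,1/L)$ as the first argument of $\Gamma$. Then $d_I$ is tame, and it is unchanged on $\Omega_0$.

\medskip
\noindent\emph{Step 2: the correction.} Let $K$ be the least integer with $K\eta>1/2$. For $0\le k<K$, \emph{band} $k$ consists of the cells with $h_k<|I|\le h_{k+1}$. Band $K$ consists of all longer cells. Let $e_k$ be the sum of $d_I\Lambda_I$ over band $k$. Put $\ell_k=2^qh_{k+1}$, $\beta_0=0.001L$ and
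\[
\beta_k=1.986\,\eta L,\qquad r_k=\{0.001+1.99(K-k)\eta\}L\qquad(1\le k\le K).
\]
Note that $r_1\le0.996L$. For $k\ge1$ choose a smooth function $\kappa_k$, equal to the identity on $[-r_k,r_k]$, with $|\kappa_k|\le r_k+1$, $0\le\kappa_k'\le1$ and $|\kappa_k''|\le C$. Let $\kappa_0$ be the identity, and let $\iota(x)=\min(x^+,1)$.

Start from $R_K=0$ and $b_K=e_K$. For $k=K-1,\dots,0$, put $F_k=R_{k+1}+e_k$ and proceed as follows. The \emph{nodes} of band $k$ are the multiples $v$ of $\ell_k$ in $[0,w]$; we omit $k$ from the notation attached to a node. Let $T_v(t)=(1-|t-v|/\ell_k)^+$. On the support of $T_v$ in $[0,w]$, let $\osc_v$ and $\mdr_v$ be the oscillation and the midrange of $F_k$, and let $M_v$ be the maximum of $|e_k|$. Set $\vartheta_v=0$ at the two end nodes. At an interior node set
\[
\vartheta_v=\iota(M_v-\beta_k)\quad(k\ge1),\qquad
\vartheta_v=\iota(M_v-\beta_0)\,\iota\big((2-2\delta)L-\osc_v\big)\quad(k=0).
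\]
Let $\xi_v=\vartheta_v\mdr_v$ and $c_k=\sum_v\xi_vT_v$. Since $\sum_vT_v=1$,
\begin{equation}\label{convex}
F_k-c_k=\sum_vT_v\big\{(1-\vartheta_v)F_k+\vartheta_v(F_k-\mdr_v)\big\}.
\end{equation}
Let $R_k$ be the polygon that equals $\kappa_k(F_k-c_k)$ at the mesh points, and let $b_k=F_k-c_k-R_k$. Then $b_0=0$ and
\begin{equation}\label{tele}
\sum_{k=0}^Ke_k=R_0+\sum_{k=0}^{K-1}c_k+\sum_{k=1}^Kb_k .
\end{equation}
The number $K$ does not depend on $a$. By induction, the $\xi_v$ and the values of all these polygons are tame. So are the slopes of $R_k$ and $b_k$ multiplied by $h_k$, and the slopes of $c_k$ multiplied by $\ell_k$.

\medskip
\noindent\emph{Step 3: the $\xi_v$ are nearly centered.} Let $v$ be an interior node of band $k$. The \emph{own coordinates} of $v$ are those of the cells of band $k$ in the support of $T_v$. Let $\bar\xi_v$ be the Gaussian integral of $\xi_v$ over its own coordinates. We claim that
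\begin{equation}\label{mean}
\bar\xi_v=o(1)\quad\text{uniformly on }\Omega_0 .
\end{equation}
Fix a point of $\Omega_0$ and resample the own coordinates of $v$. Since $\xi_v$ is tame, it suffices to prove $\Pr\{M_v>\beta_k\}\le Ce^{-q}$.

The support of $T_v$ consists of $2^{q+1}$ cells $J$ of length $h_{k+1}$. Say that $I\subset J$ has depth $j$ if $|I|=2^{-j}|J|$. Outside an event of probability $Ce^{-q}$, we have $|Z_I|\le2\sqrt{q+j}$ at every depth $j<m$. Put $U_I=|I|^{1/2}(g_I-g_J)$. Near $(1,0)$,
\[
\Theta(y,z)=y-z/2+O(z^2),\qquad \Gamma(y,z)=3(1-y)+O((1-y)^2+z^2).
\]
Also $|J|\phi(x_J)^2\le36L$. Therefore, for the cells of the band with $|I|\ge2^{-q}h_1$,
\begin{equation}\label{taylor}
\begin{split}
|I|^{1/2}\phi(x_I)&=U_I+O(2^{-j/2}\sqrt L)+O(a^{-c}),\\
d_I&=\tfrac34Z_I|I|^{1/2}\phi(x_I)+O(a^{-c}).
\end{split}
\end{equation}

Suppose that $k\ge1$. Let $t\in J$ be a multiple of $h_k$, let $I_j$ be the cell of depth $j$ containing $t$, and let $\tau_j\in[0,1)$ be the relative position of $t$ in $I_j$. By (\ref{taylor}),
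\[
e_k(t)=\tfrac34Q_t+O(\sqrt{qL}),\qquad Q_t=\sum_{j<m}\Lambda_{I_j}(t)U_{I_j}Z_{I_j}.
\]
Let $\mathsf h_j$ be the normalized Haar function of $I_j$, positive on the left half, and let $\mathsf A_{ij}=\int_0^t\mathsf h_i\mathsf h_j$. The matrix $\mathsf A$ lies between $0$ and the identity, and its diagonal is $(\tau_j)$. Since $\int_0^t\mathsf h_j=\frac12|I_j|^{1/2}\Lambda_{I_j}(t)$, the variable $Q_t$ is the quadratic form of $\mathsf A-\operatorname{diag}\mathsf A$ in $(Z_{I_j})$. The eigenvalues $\alpha_i$ of this matrix lie in $[-1,1]$ and sum to zero. Moreover $\sum\alpha_i^2=\operatorname{tr}\mathsf A^2-\sum\tau_j^2\le\sum\tau_j(1-\tau_j)$. Expanding the logarithm, we get
\[
Ee^{\pm0.45Q_t}=\prod_i(1\mp0.9\alpha_i)^{-1/2}\le\exp\Big\{\gamma\sum_j\tau_j(1-\tau_j)\Big\},\qquad\gamma=\frac{\log10-0.9}2 .
\]
If $\tau_{j+1}=\frac12+s$, the two possible values of $\tau_j(1-\tau_j)$ are $\frac3{16}-\frac{s^2}4\pm\frac s4$. As $\cosh(\gamma s/4)\le e^{\gamma s^2/4}$, the sum of the last bound over the $2^m$ points $t$ is at most $(2e^{3\gamma/16})^m$. Markov's inequality gives
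\[
\Pr\Big\{\max_{J,t}\tfrac34|Q_t|>1.985\,\eta L\Big\}\le2^{q+2}\exp\Big\{m\Big(\frac{3\gamma}{16}-0.191\log2\Big)\Big\}\le a^{-c},
\]
because $3\gamma/16<0.1316$ and $0.191\log2>0.1323$. This proves the claim for $k\ge1$.

Suppose that $k=0$. By (\ref{taylor}), the depths $j<q$ contribute $O(q^2+\sqrt{qL})=o(L)$ to $e_0$, and the cells of depth $q$ have $\cE_I=O(q)$. There are $2^{m+q+1}$ chains of nested cells running through the band in the support of $T_v$. Outside an event of probability $2^{m+q+1}2^{m/2}e^{-L/8000}\le a^{-c}$, we have $\sum Z_I^2\le L/2000$ along each of them. The truncations of Step 1 are then inactive, and (\ref{key}) gives $M_v\le L/2000+o(L)<\beta_0$. Thus (\ref{mean}) holds.

\medskip
\noindent\emph{Step 4: the $b_k$ are rarely nonzero.} Let $s,t$ be mesh points in the support of $T_v$, where $v$ is a node of band $k\le K-2$. On this support $R_{k+2}-c_{k+1}$ varies by at most $2^{q-m}L^{O(1)}=o(1)$. Since $0\le\kappa_{k+1}'\le1$, the increment $F_k(t)-F_k(s)$ is, up to $o(1)$, a convex combination of the increments of $e_k$ and of $e_k+e_{k+1}$. For $k=K-1$ it is the increment of $e_k$. On $\Omega_0$ these increments are bounded by (\ref{key}). For $k=0$ we obtain
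\begin{equation}\label{osc0}
|F_0(t)-F_0(s)|\le\Psi(\{s,t\})+o(1).
\end{equation}
For $k\ge1$, the extreme increments of $e_k$ and $e_k+e_{k+1}$ occur between multiples of $h_k$. Each of these $a^{2\eta+o(1)}$ pairs requires a partition with at most $4m+2$ cells. On $\Omega_0$ all these cells have $x_I=1+o(1)$, so $|I|\psi(x_I)\le(\frac34+o(1))\cE_I$. By (\ref{chi}),
\begin{equation}\label{osck}
\Pr(\Omega_0\cap\{\osc_v>x\})\le a^\delta e^{-2x/3},\qquad0\le x\le2L .
\end{equation}
In (\ref{osck}) and below, probabilities and expectations include the randomness of $S(w)$.

Let $1\le k<K$. If $v$ is interior and $\vartheta_v<1$, then $|F_k|\le r_{k+1}+\beta_k+2\le r_k$ on the support of $T_v$. At an end node, $|F_k|\le\osc_v$ there. By (\ref{convex}), $b_k$ therefore vanishes between two consecutive nodes, unless one of them is interior with $\osc_v>2r_k$ or is an end node with $\osc_v>r_k$.

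Write $\partial_I^*=Z_I-\partial/\partial Z_I$, and $\partial^*V=\sum_I\partial_I^*V_I$ for a vector field $V$. We use the standard inequality $E(\partial^*V)^2\le E|V|^2+E\sum_I|\partial V/\partial Z_I|^2$ (Nualart, 2006, Section 1.3). The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence, with $b_k'$ the slope of $b_k$,
\begin{align*}
N\,E(\partial^*b_k)^2&\le NL^{O(1)}h_k^{-2}\int_0^w\Pr\{b_k'(t)\ne0\}\,dt\\
&\le L^{O(1)}h_k^{-2}\big\{a^{1+\delta}e^{-4r_k/3}+N\ell_ka^\delta e^{-2r_k/3}+a^{-2}\big\}.
\end{align*}
Now $h_k=a^{k\eta+o(1)}$, $k\eta\le\frac12$ and $r_k/L\ge0.001+\frac32(\frac12-k\eta)$. The first two terms are thus at most $a^{\delta-0.001}$ and $a^{\delta+\eta-1/4}$. For $k=K$, the first line gives the bound $a^{1-2K\eta+o(1)}$. In all cases
\begin{equation}\label{div}
E(\partial^*b_k)^2=o(1/N).
\end{equation}

\medskip
\noindent\emph{Step 5: the flow.} Convolve the $\xi_v$ and the $b_k$, as functions of $Z$, with a very narrow Gaussian kernel. This preserves tameness, (\ref{mean}) and (\ref{div}), and it preserves (\ref{tele}) up to $o(1)$. We may therefore assume that they are smooth with bounded derivatives.

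For an interior node $v$, let $(\mathsf P_s)$ and $\nabla$ be the Ornstein-Uhlenbeck semigroup and the gradient in its own coordinates. Put $\rho=\int_0^\infty\nabla\mathsf P_s\xi_v\,ds$, so that $\partial^*\rho=\xi_v-\bar\xi_v$. Define
\begin{equation}\label{field}
V^v=(\xi_v-\bar\xi_v)T_v-\big(\langle Z,T_v\rangle-\partial_{T_v}\big)\rho,
\end{equation}
where $\partial_{T_v}$ is the derivative in the direction $T_v$. In coordinates,
\[
V^v_J=\sum_I\partial^*_I\{\rho_I(T_v)_J-\rho_J(T_v)_I\}.
\]
The operators $\partial_I^*$ commute and the expression in braces is antisymmetric, so $\partial^*V^v=0$.

The second term of (\ref{field}) is very small. Indeed, $|T_v|=(2/\ell_k)^{1/2}$, and $T_v$ has $O(L)$ nonzero coordinates, none of which is an own coordinate of $v$. Apply the bound $|\nabla\mathsf P_sf|\le e^{-s}(1-e^{-2s})^{-1/2}\sup|f|$ to $\xi_v$ and to $\partial_{T_v}\xi_v$. It shows that the second term has Euclidean norm at most $L^{O(1)}\ell_k^{-1/2}(1+|Z|_\infty)$. As a polygon, this term vanishes outside the support of $T_v$ and at the multiples of $h_{k+1}$. Its uniform norm is therefore at most $L^{O(1)}2^{-q/2}(1+|Z|_\infty)$.

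Let $V$ be the sum of the $V^v$ of all bands and of the $b_k$. A polygon with values at most $L^{O(1)}$ and slopes at most $L^{O(1)}/h_1$ has coordinates at most $L^{O(1)}h_1^{-1/2}$. Consequently $|V(Z)|_\infty\le a^{-c}(1+|Z|_\infty)$, and $V$ generates a global flow $(\Phi_s)$. Define $B=W+(\Phi_1(Z)-Z)$.

By Liouville's formula, the density $\varphi_s$ of $\Phi_s(Z)$ with respect to the Gaussian measure satisfies $\partial_s\varphi_s=\{(\partial^*V)\circ\Phi_{-s}\}\varphi_s$. Thus $\partial_s\sqrt{\varphi_s}$ has the same $L^2$ norm as $\frac12\partial^*V$. Integrating over $s$ and $S(w)$ and using (\ref{div}), we obtain
\[
\Hel^2(\lambda',\lambda)\le\tfrac14E(\partial^*V)^2=o(1/N).
\]

On $\Omega_0$, Gronwall's inequality gives $|\Phi_s(Z)-Z|_\infty\le a^{-c}$ for $s\le1$, which proves (i). Tame functions then change by $o(1)$ along the flow. By (\ref{mean}) and the bound on the second term of (\ref{field}), $B-W$ is uniformly within $o(1)$ of $\sum c_k+\sum b_k$, evaluated at $Z$. By (\ref{tele}), $Y-B=R_0+o(1)$ at the mesh points.

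In the situation of (ii) we thus have $|R_0(t_0)|>(1-\delta)L$. In (\ref{convex}) with $k=0$, the inequality $\vartheta_v>0$ forces $|F_0-\mdr_v|\le(1-\delta)L$ on the support of $T_v$. Hence $|F_0(t_0)|>(1-\delta)L$, and $\vartheta_v<1$ at some node with $T_v(t_0)>0$. Since $|R_1|\le0.996L+1$, we get $\cE(\{t_0\})\ge|e_0(t_0)|>0.003L$. In particular $M_v>\beta_0+1$. So either $\osc_v>(2-2\delta)L-1$, or $v$ is an end node and $\osc_v>(1-\delta)L$. As $2\ell_0\le h_2$, (ii) follows from (\ref{osc0}). \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{P2}:} Let $B$ be as in Proposition \ref{P1}, and let $\bar B$ be its linear interpolation between the mesh points. Let $h_*$ be the cell length in $[L^{3/2},2L^{3/2})$. The \emph{core} of a pair $(s,t)$ consists of the one or two cells of length $h_*$ that contain $s$ and $t$. Let $\mathcal O$ be the closed union of the core cells and their neighbors of the same length, and let $A(s,t)$ be the set of mesh points in $\mathcal O$. Put
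\[
\omega_0(x)=L^{1/10}\min(1,L^{7/10}x)+3x .
\]

\noindent\emph{Step 1: a good event.} Let $\Omega_1$ be the part of $\Omega_0$ on which the following hold.
\begin{enumerate}
\item[(a)] $\cE(A(s,t)\cup\{t_0\})\le(2+\delta)L$ for all mesh points $s,t,t_0$ within $10h_2$ of each other.
\item[(b)] Any two critical pairs $(s,t)$ and $(s',t')$ satisfy $|s-s'|\le4h_2$. Also, $\Psi(\{s,t\})<0.9L$ whenever $s$ and $t$ are within $10h_2$ of the same end of $[0,w]$.
\item[(c)] $\|B-\bar B\|\le L^{9/10}$ and $(d\lambda'/d\lambda)(B)\le4$.
\item[(d)] $S(t)-S(s)\le2r(S)+\omega_0(t-s)$ for all real $0\le s<t\le w$.
\end{enumerate}
We show that $\Pr(\Omega_1^c)=o(1/N)$. In (a) there are at most $wa^{10\eta}$ triples, and each partition has at most $10m+O(L^{3/4})$ cells. By (\ref{chi}), (a) fails with probability at most $a^{-\delta/4}/N$.

In the same way, the expected number of critical pairs is at most $a^{2\delta}/N$. Pairs with $|s-s'|>4h_2$ depend on disjoint increments of $S$. So (b) fails with probability at most $(a^{2\delta}/N)^2+a^{\delta-0.45}$.

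For (c), note that $B-\bar B$ consists of the Brownian bridges of $W$ over the mesh cells. Also, $\varphi\le4(\sqrt\varphi-1)^2$ when $\varphi>4$, so the second condition fails with probability at most $4\Hel^2(\lambda',\lambda)$.

For (d), use $Ee^{S(h)/2}=e^h$ and a union bound. Outside an event of probability $CL^{-1/2}/N$,
\[
S(j)-S(i)\le2L+\log L+3(j-i)\quad\text{for all integers }0\le i\le w,\ j>i .
\]
This gives (d) when $t-s\ge L^{-7/10}$. Every shorter interval lies in one of $Cw/h$ fixed subintervals of $[0,w]$ of length $h=2L^{-7/10}$. Let $\Delta_h$ be the largest jump on $[0,h]$, and let $y=2L-4\log L$. On the event $\{S(h)>y,\ S(h)-\Delta_h>\epsilon\}$, the jumps sum to more than $y$, and removing any one of them leaves more than $\epsilon$. Mecke's formula for the Poisson process of jumps gives
\begin{align*}
y\Pr\{S(h)>y,\ S(h)-\Delta_h>\epsilon\}&\le h\iint_{s>\epsilon,\ s+z>y}z\,\Pi(dz)f_h(s)\,ds\\
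&\le Ch^2\int_y^\infty e^{-x/2}\int_\epsilon^x(x-s)^{-1/2}s^{-3/2}\,ds\,dx\\
&\le Ch^2(\epsilon y)^{-1/2}e^{-y/2}.
\end{align*}
So (d) fails for some short interval with probability at most $Ch\epsilon^{-1/2}L^{1/2}/N=o(1/N)$.

\medskip
\noindent\emph{Step 2: the paths near a critical pair.} On $\Omega_1$, the path $B$ oscillates by $o(L)$ on each mesh cell. Since $S$ is nondecreasing, a bound on $|Y-B|$ at both ends of a mesh cell extends to the whole cell with a loss of $o(L)$. If there is no critical pair, then (b) and Proposition \ref{P1}(ii) give $\|Y-B\|\le(1-\delta/2)L\le r(S)$.

Let $\Omega_2$ be the part of $\Omega_1$ on which there is a critical pair. Then $p=\Pr(\Omega_2)\le a^{2\delta}/N$. Work on $\Omega_2$, let $(s,t)$ be the first critical pair in lexicographic order, and put $A=A(s,t)$. Let $x$ and $\nu$ be the step functions equal to $x_I$ and $\nu_I$ on $I\in\cP(A)$. By (a), criticality and (\ref{ident}),
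\begin{equation}\label{stab}
\int\nu=\int\psi(x)\le(2+\delta)L,\qquad\int\phi(x)^2=4\{\cE(A)-\Psi(A)\}\le16\delta L .
\end{equation}
Consider the partition obtained by halving only those cells of $\cT(\{s,t\})$ that are longer than $h_*$. Its cells have $x_I=1+o(1)$ and $|I|(x_I-1)=\int_I\{\phi(x)+\psi(x)\}$. The sum of their $\cE_I$ is therefore at most
\[
4\int\phi(x)^2+\frac4{h_*}\Big(\int\psi(x)\Big)^2\le C\delta L .
\]
Subtracting this sum from $\cE(\{s,t\})\ge(2-3\delta)L$ yields
\begin{equation}\label{core}
\sum_{I\in\cT(\{s,t\}),\ |I|\le h_*}Z_I^2\ge(2-C\delta)L .
\end{equation}
By (a), the remaining terms of $\cE(A\cup\{t_0\})$ add up to at most $C\delta L$ whenever $|t_0-s|\le5h_2$. If such a mesh point $t_0$ is not interior to a core cell, then $\cE(\{t_0\})\le C\delta L<0.003L$. By (b), the mesh points farther from $s$ cannot satisfy the last conclusion of Proposition \ref{P1}(ii). Hence
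\begin{equation}\label{out}
\max(|Y-B|,|Y-\bar B|)\le(1-\delta/2)L\quad\text{outside the core}.
\end{equation}

For $|J|=h_2$, both $g_J$ and $x_J-1$ are $O(a^{-c})$. By Proposition \ref{P1}(i), so are the slopes of $B-W$. Thus (\ref{slope}) gives $\bar B'=\phi(x)+\nu+O(a^{-c})$ on $\mathcal O$. Now apply the last identity in (\ref{key}) and Parseval's identity to $\cT(A)$ without the subcells of the core cells. Apply Parseval's identity also to the whole of $\cT(A)$. This gives
\begin{equation}\label{energy}
\int_{\mathcal O\setminus\text{core}}\{\cE(x)+(\bar B')^2\}\le C\delta L,\qquad\int_{\mathcal O}\nu^2\le CL .
\end{equation}

The set $\mathcal O$ lies in $(0,w)$ and has one or two components, which we treat separately. Let $[u,u']$ be one of them. Let $\zeta$ be the trapezoidal function that vanishes at $u$ and $u'$ and equals one on $[u+h_*,u'-h_*]$, and hence on the core. Let $f$ be $\phi(x)$ truncated to $[-\frac12,\frac12]$, and let $F(t)=\int_u^tf$. Since $|f-\phi(x)|\le2\phi(x)^2$, at the mesh points of $[u,u']$ we have
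\begin{equation}\label{shape}
\begin{split}
\Big|Y(t)-Y(u)-F(t)-\int_u^t\psi(x)\Big|&\le C\delta L,\\
\Big|B(t)-B(u)-F(t)-\int_u^t\nu\Big|&\le C\delta L .
\end{split}
\end{equation}
From now on $s$ and $t$ denote arbitrary points of $[u,u']$, and $r=r(S)$. Note that $L-o(L)\le r\le CL$.

\medskip
\noindent\emph{Step 3: a new partner for $S$.} Let $X=Y-Y(u)-F$ and $\omega=\min(\omega_0,\sqrt\delta L)$. By (\ref{stab}), (\ref{shape}) and the monotonicity of $S$,
\[
-C\delta L\le X(t)-X(s)\le(2+C\delta)L,\qquad s<t .
\]
The same increment is at most $S(t)-S(s)$. Together with (d), this shows that it is at most $2r+\omega(t-s)$.

Let $\tau$ be the first time at which $X\ge L$, or $u'$ if there is no such time. Unless $s<\tau\le t$, we have $X(t)-X(s)\le(1+C\delta)L$. Put $\sigma(t)=2\operatorname{sgn}(t-\tau)\,\omega(|t-\tau|)$. The function $\omega$ is subadditive and at most $\sqrt\delta L$, so for all $s$ and $t$,
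\[
(X-\sigma)(t)-(X-\sigma)(s)\le2r-\omega(|t-\tau|)-\omega(|s-\tau|).
\]
Hence there is a function $\pi_0=F+\sigma+\text{constant}$ with $|Y(t)-\pi_0(t)|\le r-\omega(|t-\tau|)$. Let $\pi=(1-\zeta)\bar B+\zeta\pi_0$. This function agrees with $B$ at $u$ and $u'$. By (\ref{out}),
\begin{equation}\label{slack}
|Y(t)-\pi(t)|\le r-\min\{\omega(|t-\tau|),\delta L/4\}.
\end{equation}
We have $|\pi_0-\bar B|\le CL$ and $\int(\sigma')^2\le CL^{9/10}+C\sqrt\delta L$. With (\ref{stab}) and (\ref{energy}), this gives $\int(\pi')^2\le C\sqrt\delta L$.

Let $\mathcal K$ be the symmetric convex set of paths on $[u,u']$ that are bounded by $L^{4/5}$ everywhere and by $\epsilon$ where $|t-\tau|\le L^{4/5}$. Since $u'-u\le12L^{3/2}$, a centered Brownian bridge meets the first condition with probability at least $1/2$. By the Brownian small-ball estimate, it meets the second with probability at least $\exp(-CL^{4/5}/\epsilon^2)=\exp(-CL^{9/10})$. Symmetric convex sets are positively correlated under a centered Gaussian measure (Royen, 2014), so $\mathcal K$ has probability $a^{-o(1)}$. By the Cameron-Martin formula and Jensen's inequality, a Brownian bridge from $B(u)$ to $B(u')$ lies in $\pi+\mathcal K$ with probability at least
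\[
a^{-o(1)}\exp\Big\{-\tfrac12\int(\pi')^2\Big\}\ge a^{-C\sqrt\delta}.
\]
Let $B^\dagger$ equal $B$ outside $\mathcal O$. On each component, let it be such a bridge conditioned to lie in $\pi+\mathcal K$. By (\ref{out}) and (\ref{slack}), $\|Y-B^\dagger\|\le r(S)+\epsilon$.

\medskip
\noindent\emph{Step 4: a new partner for $B$.} This time let
\[
\pi_0(t)=B(u)+F(t)+\sqrt\delta\int_u^t\nu+(1-\sqrt\delta)L,\qquad\pi=(1-\zeta)Y+\zeta\pi_0 .
\]
By (\ref{stab}) and (\ref{shape}), $|B-\pi_0|\le(1-\sqrt\delta+C\delta)L$ at the mesh points. With (\ref{out}), we get $|B-\pi|\le(1-\delta/2)L$ there.

Consider any values $S^\dagger(t)$ at the mesh points of $[u,u']$ that agree with $S$ at both ends and satisfy
\begin{equation}\label{tube}
|S^\dagger(t)-t-\pi(t)|\le1 .
\end{equation}
Since $|\pi_0-Y|\le CL$, their slope on a mesh cell is
\[
x^\dagger=(1-\zeta)x+\zeta(1+f+\sqrt\delta\,\nu)+O(L^{-1/2}),
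\]
with $\zeta$ evaluated at the left end of the cell. The main term is at least $L^{-1/4}/11$. For $|b|\le y/2$ we have $\cE(y+b)\le4\cE(y)+4b^2/y$. Convexity of $\cE$, (\ref{stab}) and (\ref{energy}) now give $\int\cE(x^\dagger)\le C\delta L$.

There are $O(L^{3/4})$ increments, each positive and at most $CL$. By (\ref{dens}), their joint density is at least $a^{-C\delta}$. The region (\ref{tube}) has volume at least one, and $f_{u'-u}\le1$. So the subordinator, conditioned on the values $S(u)$ and $S(u')$, satisfies (\ref{tube}) with probability at least $a^{-C\delta}$.

Let $S^\dagger$ equal $S$ outside $\mathcal O$. On each component, let it be this bridge of the subordinator conditioned on (\ref{tube}). By the monotonicity of $S^\dagger$,
\[
\sup_{t\le w}|S^\dagger(t)-t-B(t)|\le(1-\delta/4)L\le r(S^\dagger).
\]

\medskip
\noindent\emph{Step 5: the marginal laws.} Let $\mu^\dagger$ and $\lambda^\dagger$ be the laws of $S^\dagger$ and $B^\dagger$ on $\Omega_2$. They are measures of mass $p$. We claim that
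\begin{equation}\label{dom}
\mu^\dagger\le a^{-1/10}\mu,\qquad\lambda^\dagger\le a^{-1/10}\lambda .
\end{equation}
Fix one of the at most $wh_2\le a^{0.76}$ possible cores. Let $\mathcal R$ be the set of paths for which the sum in (\ref{core}) is at least $1.9L$ for some two mesh points of this core. There are $L^{O(1)}$ such sums, each with $O(\log L)$ terms. Hence $\mathcal R$ has probability at most $a^{-0.94}$ under both $\mu$ and $\lambda$. By Lemma \ref{L1}(i), under both laws it is independent of the path outside the interior of $\mathcal O$.

On the part of $\Omega_2$ with this core, both $S$ and $B$ belong to $\mathcal R$, by (\ref{core}) and Proposition \ref{P1}(i). By (c), their laws on this event are at most $1_{\mathcal R}\,\mu$ and $4\cdot1_{\mathcal R}\,\lambda$. The kernels of Steps 3 and 4 are at most $a^{C\sqrt\delta}$ times the conditional law of the path given its values outside the interior of $\mathcal O$. By independence, this core contributes at most $4a^{C\sqrt\delta-0.94}$ to the densities of $\mu^\dagger$ and $\lambda^\dagger$. Summing over the cores proves (\ref{dom}).

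Now add the law of $(S,B)$ on $\Omega_2^c$, the law of $(S,B^\dagger)$ on $\Omega_2$ and the law of $(S^\dagger,B)$ on $\Omega_2$, and divide by $1+p$. Let $(\hat S,\hat B)$ have the resulting distribution. Then $\hat B(w)=\hat S(w)-w$. By Steps 2 to 4, the required error bound fails with probability at most $\Pr(\Omega_1^c)=o(1/N)$. The marginals are $(\mu+\mu^\dagger)/(1+p)$ and $(\lambda'+\lambda^\dagger)/(1+p)$. By (\ref{dom}),
\begin{align*}
\Hel\Big(\frac{\lambda'+\lambda^\dagger}{1+p},\lambda\Big)&\le p+\Hel(\lambda'+\lambda^\dagger,\lambda+\lambda^\dagger)+\Hel(\lambda+\lambda^\dagger,\lambda)\\
&\le p+\Hel(\lambda',\lambda)+(a^{-1/10}p)^{1/2}=o(N^{-1/2}).
\end{align*}
The other marginal is treated in the same way. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}:} If $H$ is continuous, then $B_H$ is continuous and $D_{H,a}$ has a jump of size $\sqrt a\,p_1$. This gives (\ref{lower}).

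For (\ref{upper}), concatenate $N$ independent copies of the pair in Proposition \ref{P2}. The squared Hellinger distance is subadditive over products. So the two marginals are within $o(1)$, in total variation, of the concatenations of $N$ independent paths with laws $\mu$ and $\lambda$, respectively. By the local central limit theorem, $Y(w)$ is within $O(w^{-1/2})$ of $N(0,w)$ in total variation, and $Nw^{-1/2}\to0$. By Lemma \ref{L1}(i), the second marginal is thus within $o(1)$ of Wiener measure.

Maximal couplings now provide the subordinator $S$ and a Brownian motion $B$ on $[0,a]$, with their exact laws, such that with probability tending to one
\begin{equation}\label{glob}
Y(a)=B(a),\qquad\|Y-B\|\le\tfrac12\Delta_a+\tfrac32\epsilon .
\end{equation}
Here $\Delta_a$ is the largest jump of $S$ on $[0,a]$. We used that $\Pr\{\Delta_a\le2L-4\log L\}\to0$, which holds because $a\Pi(2L-4\log L,\infty)\to\infty$.

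It remains to normalize. Put $\varrho=a/(a+B(a))$. On the event (\ref{glob}) we have $\varrho\Delta_a=ap_1$ and
\[
aS(t)/S(a)-t=\varrho\,\{Y(t)-tY(a)/a\}.
\]
Write $B(t)-tB(a)/a=B^{(1)}(t)+B^{(2)}(t)$, where $B^{(1)}$ is the linear interpolation of the left side between the multiples of $w$. Then $B(a)$, $B^{(1)}$ and $B^{(2)}$ are independent. Let $\tilde B=\varrho B^{(1)}+B^{(2)}$. Since $\varrho-1=O_p(a^{-1/2})$, we have $\|(\varrho-1)B^{(2)}\|=O_p(\sqrt{wL/a})=o_p(\epsilon)$. With probability tending to one, therefore,
\begin{equation}\label{final}
\sup_{t\le a}\big|aS(t)/S(a)-t-\tilde B(t)\big|\le\tfrac12ap_1+2\epsilon .
\end{equation}

The Gaussian vector $B^{(1)}$ has dimension $N-1$. Given $B(a)$, multiplying it by $\varrho$ changes its law by $O(\sqrt N|\varrho-1|)=o_p(1)$ in total variation. Since $S(a)=a+B(a)$ with probability tending to one, the law of $(S(a),\tilde B)$ is within $o(1)$ of the law of $S(a)$ paired with an independent Brownian bridge on $[0,a]$. A maximal coupling, conditional on $S(a)$, gives such a bridge $B^*$ with $\Pr\{B^*=\tilde B\}\to1$. Set $B^\circ(t)=a^{-1/2}B^*(at)$. Taking $t=aH(x)$ in (\ref{final}) yields (\ref{upper}). \hfill$\square$

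\end{document}
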